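# Moderate deviations for the Robbins–Monro process with an oscillating regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the procedure $X_{n+1}=X_n-an^{-1}(M(X_n)+V_n)$ with bounded independent and identically distributed errors, where the graph of $M$ lies between two increasing lines through the root $0$. We assume that $M$ has a slope at $0$ in an integrated sense, that $a\liminf_{x\to0}M(x)/x>\frac12$, and that $M$ satisfies a continuity condition for which Hölder exponent $\frac12$ is enough. We determine exactly which such functions satisfy the Gaussian moderate deviation principle at a given scale $b_n$. The answer depends on the scale. For $a=1$ and $M(x)=x+\frac13x\sin(1/|x|)$, the principle holds if and only if $b_n=o(n^{1/6})$, and for $n^{1/6}\ll b_n\ll n^{1/2}$ the rate is $\frac49$ of the Gaussian one.

*Keywords:* Robbins–Monro process; moderate deviation; homogenization; Riccati equation

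2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10

## 1. Introduction

Let $M$ be an unknown function with a single zero, which we place at the origin. Suppose that an observation at the point $X_n$ returns $M(X_n)+V_n$, where $V_n$ is a centred error of variance $\sigma^2$. Robbins and Monro [15] proposed locating the zero by a recursion which, for step sizes $a/n$, reads
$$X_{n+1}=X_n-\frac an\,(M(X_n)+V_n).\tag{1.1}$$
Blum [2] established almost sure convergence. Chung [4] and Sacks [16] gave conditions under which $\sqrt nX_n$ is asymptotically normal with variance $a^2\sigma^2/(2a\alpha_1-1)$, where $\alpha_1=M'(0)$. Kersting [11] found non-normal limits when $M$ is not approximately linear at the root.

Bounds on large deviation probabilities go back to Woodroofe [17]. More recent work includes the concentration inequalities of Chen, Maguluri and Zubeldia [3] and the large deviation principle of Hult *et al.* [10]. Dupuis and Johnson [5] treated moderate deviations for recursions with a constant step, and Cramér-type moderate deviations for stochastic gradient descent are studied in [14].

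Our starting point is the paper of Miao and Dong [13], in which the errors are bounded and $K_1\le M(x)/x\le K_2$. These two hypotheses suffice for their exponential inequality. Their main theorem requires in addition that $M''$ be bounded and that $a\alpha_1>1$. In an equivalent normalization, it states that
$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P(\sqrt n|X_n|>rb_n)=-\frac{(2a\alpha_1-1)r^2}{2a^2\sigma^2}\qquad\text{for all }r>0,\tag{1.2}$$
whenever $b_n\to\infty$ and $b_n=O(n^{1/2-\epsilon})$ for some $\epsilon>0$.

We ask how much of the smoothness in this theorem can be removed. We keep the first two hypotheses and define $\alpha_1$ by $\int_0^xM\sim\alpha_1x^2/2$. We also assume that $a\liminf_{x\to 0} M(x)/x>\frac12$, and that $M$ varies little over a single step of (1.1). In this setting we prove the following.

- The lower bound in (1.2) always holds. The equality holds if and only if two conditions are met (Theorem 2.1). One concerns averages of $M(x)/x$ over windows of length about $1/(b_n\sqrt n)$. The other is a Hardy-type inequality, which excludes narrow regions where the process can be held cheaply.
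- For $M(x)=x\phi(|x|^{-\nu})$ with $\phi$ smooth, periodic and nonconstant, (1.2) holds exactly when $b_n=o(n^{\nu/(2\nu+4)})$. Above that scale there is a different quadratic rate, which we compute (Theorem 2.2). We do not compute the rate at the critical scale itself.
- Among functions that are Hölder continuous of order $\frac12$, each one satisfies (1.2) for slowly growing $b_n$, but no sequence $b_n$ works for all of them. We also identify those that satisfy (1.2) at every scale (Corollary 2.1).

To our knowledge, the earlier moderate deviation principles for (1.1) all assume that $M$ is differentiable at the root. The competition between averaging and small noise is known for diffusions with periodic coefficients; see Freidlin and Sowers [8] and Dupuis and Spiliopoulos [6]. Our criterion requires no periodicity. Its proof borrows perturbed test functions from Evans [7], comparison for monotone schemes from Barles and Souganidis [1], and the classical link between Riccati equations and quadratic forms [9, Chapter XI]. The periodic rate comes from a one-dimensional cell problem of the kind introduced in [12]. No result of [13] is used.

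Section 2 gives the assumptions, then the exponential inequalities, then the criterion, and finally the examples.

## 2. Main results

### 2.1. Assumptions and notation

**Assumption 2.1.** *The errors $V_n$ are independent and identically distributed, with $|V_n|\le L$, $\mathbb EV_n=0$ and $\mathbb EV_n^2=\sigma^2>0$. The initial point is independent of them, and $|X_1|\le L$.*

**Assumption 2.2.** *The function $M$ is Borel measurable, $M(0)=0$, and $0<K_1\le M(x)/x\le K_2$ for $x\ne0$.*

**Assumption 2.3.** *We have $\int_0^xM(y)\,dy=\frac12\alpha_1x^2+o(x^2)$ as $x\to0$. Moreover $a\alpha_0>\frac12$, where $\alpha_0=\liminf_{x\to0}M(x)/x$.*

Call a positive sequence $b_n$ *moderate* if $b_n\to\infty$ and $x_n:=b_n/\sqrt n\to0$.

**Assumption 2.4.** *The sequence $b_n$ is moderate and, for every $R>1$,*
$$\sup\{|M(x)-M(y)|:\ x_n/R\le|x|\le Rx_n,\ |x-y|\le R/n\}=o(x_n).$$

**Remark 2.1.** Assumption 2.4 holds for every moderate sequence if $M$ is differentiable at $0$, or Hölder continuous of order $\frac12$ near $0$. Some such condition is needed. Indeed, if $X_1$ and $V_1$ take finitely many values, then the process depends only on the values of $M$ on a countable set, which no integral of $M$ detects.

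Put
$$\rho=a\alpha_1,\qquad \kappa=2\rho-1,\qquad x(u)=a\sigma\sqrt{2u},\qquad u_n=b_n^2/n .$$
In the variable $u$, the Gaussian prediction is $-\log\mathbb P(X_n>x(u))\approx\kappa nu$. For $u,w>0$ and integers $m\ge1$, define
$$\mu^\pm(u)=\frac{aM(\pm x(u))}{\pm x(u)},\qquad \mu_m^\pm(w)=\mu^\pm(w/m),\qquad y_n^\pm(w)=\int_0^\infty e^{-h}(\mu_n^\pm(w+h)-\rho)\,dh .$$
Let $I_n(R)=[b_n^2/R,Rb_n^2]$ and
$$\Lambda_n^\pm(R)=\inf_f\frac{\int(f'-\mu_n^\pm f)^2\,dw}{\int f^2\,dw},$$
where $f$ ranges over the nonzero Lipschitz functions supported in $I_n(R)$. Our two conditions, each required for both signs and every $R>1$, are
$$\text{(A)}\quad \frac1{b_n^2}\int_{I_n(R)}|y_n^\pm|\,dw\to0,\qquad\qquad\text{(B)}\quad\liminf_{n\to\infty}\Lambda_n^\pm(R)\ge\kappa .$$

Replacing $X_n,V_n,M(x)$ by $-X_n,-V_n,-M(-x)$ exchanges the two signs. In proofs we therefore treat the plus sign and omit the superscript. The positive constants $c$ and $C$ may change from line to line. Differential relations are understood almost everywhere.

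We have $aK_1\le\mu\le aK_2$ and, by Assumption 2.3,
$$G(u):=\int_0^u(\mu(v)-\rho)\,dv=o(u)\quad\text{as }u\to0.\tag{2.1}$$
The functions $y_n$ are uniformly bounded and satisfy $y_n'=y_n-(\mu_n-\rho)$. For a Lipschitz function $q$, write
$$\mathcal R_{k,m}[q]=k+q^2-2\mu_mq-q'.$$
If $p>0$ is a constant and $t=m/n\le1$, then substitution shows that
$$g(w)=p\,(1+2t\,y_n(w/t))\quad\text{satisfies}\quad\mathcal R_{k,m}[g]=k+p^2-2\rho p+O(|y_n(w/t)|).\tag{2.2}$$
The implied constant, and bounds for $|g|$ and $|g'|$, depend only on $p$ and $aK_2$.

**Lemma 2.1.** *Let Assumptions 2.2 and 2.3 hold, and let $b_n$ be moderate.*

(i) *If $\mathcal R_{k,n}[q]\le0$ on $I_n(R)$ for some Lipschitz $q$, then $\Lambda_n(R)\ge k$.*

(ii) *If $a^2\alpha_0^2\ge\kappa$, then (B) holds. If $\sup_{I_n(R)}|y_n^\pm|\to0$ for every $R$, then both (A) and (B) hold.*

(iii) *Suppose that, along a subsequence, the $\mu_n$ are uniformly Lipschitz on intervals $J_n\subset I_n(R)$, and $\int_{J_n}(\mu_n-\rho)^2\ge cb_n^2$. Then (A) fails.*

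*Proof.* (i) Integration by parts gives
$$0\le\int(f'-\mu_nf+qf)^2=\int(f'-\mu_nf)^2+\int(\mathcal R_{k,n}[q]-k)f^2 .$$

(ii) For the first claim, use (i) with a constant $q\in(0,a\alpha_0)$ and $k=q^2$. For the second, use (i) and (2.2) with $p=\rho$ and $t=1$, and note that $\rho^2\ge\kappa$.

(iii) This follows from
$$\int_{J_n}(\mu_n-\rho)^2=\int_{J_n}(\mu_n-\rho)(y_n-y_n')=\int_{J_n}(\mu_n-\rho+\mu_n')\,y_n+O(1).\qquad\square$$

The general lower bounds will come from solutions of a Riccati equation. Let $0<k/2\le k'<k$, and put
$$q_0=\min\{k/(8aK_2),\,k/2\},\qquad q_1=2aK_2+k.$$
The equation is
$$q'=k'+q^2-2\mu_mq.\tag{2.3}$$
Given a starting point $w_0>0$, we define two continuous functions on $(0,\infty)$.

- The *backward solution* equals $q_1$ on $[w_0,\infty)$. To the left of $w_0$ it solves (2.3) until it reaches $0$, and is $0$ from there on.
- The *forward solution* equals $0$ on $(0,w_0]$. To the right of $w_0$ it solves (2.3) until it reaches $q_1$, and is $q_1$ from there on.

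**Lemma 2.2.** *Under the hypotheses of Lemma 2.1, let $q$ be either of these functions.*

(i) *We have $0\le q\le q_1$, $|q'|\le C(k,aK_2)$ and $\mathcal R_{k,m}[q]\ge k-k'$. The set on which $q$ solves (2.3) and $q\ge q_0$ is an interval, called the active interval. To its left $q<q_0$, and to its right $q=q_1$. For the forward solution it begins within distance $2$ of $w_0$.*

(ii) *On the active interval,*
$$(\log q)'=k-\kappa+\Big(1-\frac1k\Big)(q-k)+\frac{(q-k)^2}{kq}-\frac{k-k'}q-2(\mu_m-\rho).\tag{2.4}$$

(iii) *Suppose that (B) holds, $k=\kappa$ and $m=n$. Start the backward solution at the right end of $I_n(R)$, or the forward solution at its left end. Then, for large $n$, the active interval contains $I_n(R)$, apart from an initial piece of length at most $2$ in the forward case.*

*Proof.* Every solution of (2.3) satisfies
$$q'\ge\tfrac k4+q^2\ \text{ when }q\le q_0,\qquad q'\ge\tfrac k4+\tfrac k{q_1}q^2\ \text{ when }q\ge q_1.\tag{2.5}$$
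The constants $0$ and $q_1$ satisfy $\mathcal R_{k,m}\ge k$. These facts give (i). Dividing (2.3) by $q$ and using $2\rho=\kappa+1$ gives (ii).

If (iii) fails, then a solution of (2.3) passes from $q_0$ to $q_1$ inside $I_n(R)$. By (2.5), its maximal continuation tends to $-\infty$ within a bounded distance on the left, and to $+\infty$ within a bounded distance on the right.

Let $U'=\mu_n$. On this maximal interval, $z=\exp(-\int q)$ solves the linear equation $(e^{2U}z')'+k'e^{2U}z=0$. It vanishes at both ends, because $q=-z'/z$ blows up there. Thus $f=e^Uz$, extended by zero, is admissible for $\Lambda_n(2R)$ when $n$ is large, and
$$\int(f'-\mu_nf)^2=\int e^{2U}z'^2=k'\int f^2 .$$
Since $k'<\kappa$, condition (B) excludes this for large $n$. $\square$

### 2.2. Exponential inequalities

We first determine the order of the logarithmic tail. The upper bound uses an exponential Lyapunov argument of the type found in [3].

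**Proposition 2.1.** *Under Assumptions 2.1–2.3, there are constants $T,c,C>0$ such that $|X_n|\le T$ almost surely and*
$$\mathbb P(|X_n|>x)\le Ce^{-cnx^2}\qquad\text{for all }n\ge1,\ x>0.$$
*Moreover, $\mathbb P(X_n>x)\ge e^{-Cnx^2}$ whenever $0<x\le c$ and $nx^2\ge C$.*

*Proof.* For $j\ge aK_2$,
$$|X_{j+1}|\le(1-aK_1/j)|X_j|+aL/j\le\max\{|X_j|,L/K_1\}.$$
The finitely many earlier iterates are bounded, so $T$ exists.

Choose $1<\beta<\min\{2,2a\alpha_0\}$ and let $\Phi(x)=x^2e^{Ax^2}$. For large $A$ we have $aM\Phi'\ge\beta\Phi$ everywhere. On $[-T,T]$ we also have $|\Phi''|\le C$ and $\Phi'^2\le C\Phi$. Hence
$$\Phi(X_{j+1})\le(1-\beta/j)\Phi(X_j)-\frac aj\Phi'(X_j)V_j+Cj^{-2}.$$
For small $\lambda>0$, Hoeffding's lemma yields
$$\mathbb E\big[e^{\lambda(j+1)\Phi(X_{j+1})}\mid X_j\big]\le\exp\Big\{\Big(1-\frac{\beta-1}{2j}\Big)\lambda j\Phi(X_j)+\frac Cj\Big\}.$$
By Jensen's inequality, $e_j=\log\mathbb Ee^{\lambda j\Phi(X_j)}$ satisfies $e_{j+1}\le(1-\frac{\beta-1}{2j})e_j+C/j$. Thus $e_j$ is bounded, and Markov's inequality gives the upper bound.

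For the lower bound, let $i=\lceil n/2\rceil$ and $\Theta=3K_2+12/a$. Define
$$S_l=\sum_{j=i}^{l-1}\frac aj(V_j+\Theta x),\qquad E=\Big\{\max_{i\le l\le n}|S_l|\le\frac x4\Big\}.$$
The sequence $Z_l=X_l+S_l$ has increments $(a/l)(\Theta x-M(X_l))$. On $E$, it increases by at least $12x/l$ whenever $Z_l\le2x$. If instead $Z_l>2x$, then $Z_{l+1}\ge(1-2aK_2/l)Z_l\ge3x/2$ for large $n$. Consequently $X_n>x$ on $E\cap\{X_i>-x\}$. These two events are independent, and the second has probability at least $\frac12$ when $nx^2$ is large.

For small $x$, tilt $V_i,\dots,V_{n-1}$ exponentially so that each has mean $-\Theta x$. The resulting law $\mathbb Q$ has relative entropy at most $Cnx^2$. Kolmogorov's inequality gives $\mathbb Q(E)\ge1-C/(nx^2)\ge\frac12$. The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le Cnx^2+\log2$ completes the proof. $\square$

To identify the constant in the exponent, set
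$$F_j(u)=\mathbb P(X_j>x(u)),\qquad H(j,u)=-\frac{\log F_j(u)}{ju},$$
$$D_n(R)=\{(j,u):\ j\in\mathbb N,\ n/R\le j\le n,\ u_n/R\le u\le Ru_n\},$$
and define
$$\overline\kappa=\sup_{R>1}\limsup_{n\to\infty}\sup_{D_n(R)}H,\qquad\underline\kappa=\inf_{R>1}\liminf_{n\to\infty}\inf_{D_n(R)}H.$$
Proposition 2.1 shows that $0<\underline\kappa\le\overline\kappa<\infty$. The next proposition turns a strict Riccati inequality into an improvement of these bounds.

**Proposition 2.2.** *Let Assumptions 2.1–2.4 hold, and let $k,\gamma,B>0$ and $0<\eta_0\le\frac12$. There is $\delta>0$, depending only on these four numbers and $aK_2$, with the following property.*

*Fix $R>1$ and let $(m,v)=(m_n,v_n)\in D_n(R)$ along a subsequence. Put $w_n=mv$. Let $q=q_n$ be Lipschitz on $\{|w-w_n|\le\eta_0w_n\}$ with $|q|,|q'|\le B$, and put $\chi(w)=\int_{w_n}^w(q-k)$.*

(a) *If $k\ge\overline\kappa$, $\mathcal R_{k,m}[q]\ge\gamma$ and $\inf\chi\ge-o(w_n)$, then $\limsup H(m,v)\le k-\delta$.*

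(b) *If $k\le\underline\kappa$, $\mathcal R_{k,m}[q]\le-\gamma$ and $\sup\chi\le o(w_n)$, then $\liminf H(m,v)\ge k+\delta$.*

**Remark 2.2.** The number $\delta$ does not depend on $R$ or on the sequence $(m,v)$. It is therefore impossible for the hypotheses of (a) to hold with $k=\overline\kappa$, and fixed $\gamma,B,\eta_0$, for every $R$ and every such sequence: this would give $\overline\kappa\le\overline\kappa-\delta$. The same applies to (b) with $k=\underline\kappa$.

*Proof of Proposition 2.2.* Let $0<\eta\le\eta_0/2$ and $j_0=\lfloor(1-\eta)m\rfloor$. Consider $j_0\le j<m$ and $|w-w_n|\le\eta w_n$, and write $u=w/m$, $x=x(u)$. All estimates below are uniform in these variables.

We first derive a recursion for the tails. Since the process is bounded, $|X_{j+1}-X_j|\le C/j$. Hence the value of $M(X_j)$ affects the event $\{X_{j+1}>x\}$ only when $|X_j-x|\le C/j$. In that case, Assumption 2.4 gives $|M(X_j)-M(x)|\le\omega_n$ for a deterministic $\omega_n=o(x_n)$. With $d^\pm=(a/j)(V_j+M(x)\pm\omega_n)$, we obtain
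$$\{X_j>x+d^+\}\subset\{X_{j+1}>x\}\subset\{X_j>x+d^-\}.$$
Put $\Delta^\pm=m((x+d^\pm)^2-x^2)/(2a^2\sigma^2)$. Since $V_j$ is independent of $X_j$,
$$\mathbb EF_j\Big(\frac{w+\Delta^+}m\Big)\le F_{j+1}\Big(\frac wm\Big)\le\mathbb EF_j\Big(\frac{w+\Delta^-}m\Big).\tag{2.6}$$
As $u\to0$ and $mu\to\infty$, both $\Delta=\Delta^+$ and $\Delta=\Delta^-$ satisfy
$$|\Delta|=O(\sqrt u),\qquad\mathbb E\Delta=2u\frac mj\mu_m(w)+o(u),\qquad\mathbb E\Delta^2=2u\frac{m^2}{j^2}+o(u).\tag{2.7}$$

We now prove (a). Define
$$W_j(w)=k\frac jmw+\chi(w)+w_n\Big[\eta\Big(1-\frac jm\Big)+\Big(\frac w{w_n}-1\Big)^2-\frac{\eta^2}2\Big].\tag{2.8}$$
Then
$$W_j'=q+O(\eta),\qquad W_j''=q'+o(1),\qquad W_{j+1}-W_j=u(k+O(\eta)).$$
Here and below, the constants in $O(\eta)$ depend only on $k,\gamma,B$ and $aK_2$.

Let $\Gamma=k+q^2-2\mu_mq$, so that $q'\le\Gamma-\gamma$. Assumption 2.4 implies that $\Gamma=\Gamma(w)+o(1)$ between $w$ and $w+\Delta$. Taylor's formula with integral remainder therefore gives
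$$W_j(w+\Delta)-W_j(w)\le W_j'(w)\Delta+\tfrac12(\Gamma(w)-\gamma+o(1))\Delta^2 .$$
Expanding the exponential and using (2.7), we get
$$\mathbb Ee^{W_j(w)-W_j(w+\Delta)}\ge1+u(\gamma-k+O(\eta))+o(u).$$
On the other hand, $e^{W_j(w)-W_{j+1}(w)}=1-u(k+O(\eta))+o(u)$. Fix $\eta$ small. Then, for large $n$,
$$\mathbb Ee^{-W_j(w+\Delta^+)}\ge e^{-W_{j+1}(w)}.\tag{2.9}$$

We claim that $F_j(w/m)\ge e^{-W_j(w)}$ for $j_0\le j\le m$ and $|w-w_n|\le2\eta w_n$. If $j=j_0$ or $|w-w_n|\ge\eta w_n$, the bracket in (2.8) is at least $\eta^2/2$. The claim then follows for large $n$ from $k\ge\overline\kappa$ and $\inf\chi\ge-o(w_n)$. At the remaining points it follows by induction on $j$, using (2.6) and (2.9). Taking $j=m$ and $w=w_n$ proves (a) with $\delta=\eta^2/2$.

For (b), change the sign of the bracket in (2.8). Now $q'\ge\Gamma+\gamma$, so the Taylor inequality is reversed, with $\gamma$ replaced by $-\gamma$. This gives $\mathbb Ee^{-W_j(w+\Delta^-)}\le e^{-W_{j+1}(w)}$. The same induction, with the right-hand inequality in (2.6), yields $F_j(w/m)\le e^{-W_j(w)}$. $\square$

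### 2.3. Moderate deviation principle

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. For every $r>0$ and either sign,*
$$\liminf_{n\to\infty}\frac1{b_n^2}\log\mathbb P(\pm\sqrt nX_n>rb_n)\ge-\frac{(2a\alpha_1-1)r^2}{2a^2\sigma^2}.\tag{2.10}$$
*The moderate deviation principle (1.2) holds if and only if (A) and (B) hold. If $a^2\alpha_0^2\ge2a\alpha_1-1$, it holds if and only if (A) holds.*

**Remark 2.3.** By (2.10), whenever (1.2) fails, the Gaussian rate underestimates the probability of a large error along some subsequence. If $M$ is differentiable at $0$, then (A) and (B) hold by Lemma 2.1(ii), so the theorem of [13] is a special case.

*Proof.* The last assertion follows from the second and Lemma 2.1(ii).

**Step 1: the lower bound.** We show that $\overline\kappa\le\kappa$, which implies (2.10). Suppose that $k:=\overline\kappa>\kappa$, and choose $k'\in[k/2,k)$ with $(k-k')/q_0\le(k-\kappa)/2$.

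Take any $R$ and any sequence $(m,v)\in D_n(R)$. Let $q$ be the backward solution started at $w_n=mv$ if $k\ge1$, and the forward solution started there if $k<1$. Let $J\subset[w_n/2,2w_n]$ be a subinterval of the active interval. Integrating (2.4) and using (2.1), we obtain, uniformly in $J$,
$$\Big(1-\frac1k\Big)\int_J(q-k)\le-\frac{k-\kappa}2|J|+o(w_n).$$
There are three cases.

- If $k>1$, then $\int_J(q-k)\le o(w_n)$, and $J$ lies to the left of $w_n$.
- If $k<1$, then $\int_J(q-k)\ge-o(w_n)$, and $J$ lies to the right of $w_n$.
- If $k=1$, then $|J|=o(w_n)$.

By Lemma 2.2(i), $q<k$ to the left of the active interval and $q>k$ to its right, and one end of that interval is within distance $2$ of $w_n$. In all three cases, therefore, $\chi\ge-o(w_n)$ on $[w_n/2,2w_n]$. Proposition 2.2(a) applies with $\gamma=k-k'$ and $\eta_0=\frac12$, contrary to Remark 2.2.

**Step 2: necessity of (B).** Assume (1.2). By monotonicity of the tails and passage to subsequences on which $w_n/b_n^2$ converges,
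$$\liminf H(n,w_n/n)\ge\kappa\qquad\text{whenever }w_n\in I_n(R).\tag{2.11}$$
Suppose that $\Lambda_n(R)<k'$ along a subsequence, where $\kappa/2\le k'<\kappa$. Take $k=\kappa$ and $m=n$, and start the backward solution $q$ at $Rb_n^2$. By Lemma 2.1(i), it must reach $0$ in $I_n(R)$.

A primitive of $q-\kappa$ then decreases to the left of $I_n(R)$ and increases to its right. It therefore has a global minimum at some $w_n\in I_n(R)$. By Step 1, Proposition 2.2(a) applies at this point and contradicts (2.11).

**Step 3: necessity of (A).** Assume (1.2), so that (B) holds. Suppose that $\int_{I_n(R)}|y_n|\ge c_0b_n^2$ along a subsequence.

Take $k=\kappa$, $m=n$ and $k'=\kappa-\gamma$, with $\gamma>0$ small. Let $q$ be the backward solution in Lemma 2.2(iii) if $\kappa\ge1$, and the forward one if $\kappa<1$. On the active interval, (2.4) gives
$$2(\mu_n-\rho)=-\zeta'+O(|q-\kappa|+\gamma),\qquad\zeta:=\log(q/\kappa)=O(|q-\kappa|),$$
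with constants independent of $\gamma$. Insert this in the definition of $y_n$ and integrate by parts. For $w$ in the active part of $I_n(R)$, with $\ell=Rb_n^2-w$, we find that
$$|y_n(w)|\le C\Big(|q(w)-\kappa|+\int_0^\ell e^{-h}|q(w+h)-\kappa|\,dh+\gamma+e^{-\ell}\Big).$$
Hence
$$c_0b_n^2\le C\Big(\int_{I_n(R)}|q-\kappa|+\gamma Rb_n^2+1\Big).$$
For small $\gamma$ and large $n$, the Cauchy–Schwarz inequality now gives $\int_{I_n(R)}(q-\kappa)^2\ge c_1b_n^2$, with $c_1$ independent of $\gamma$. Integrating (2.4), using (2.1) and decreasing $\gamma$ if necessary, we obtain
$$\Big(1-\frac1\kappa\Big)\int_{I_n(R)}(q-\kappa)\le-c_2b_n^2.$$

This is impossible if $\kappa=1$. Otherwise, let $P$ be a primitive of $q-\kappa$; its Lipschitz constant is at most $q_1$.

- If $\kappa>1$, then $P$ drops by at least $cb_n^2$ across $I_n(R)$ and increases to its right. Its minimum over $[b_n^2/R,\infty)$ is attained at some $w_n\in I_n(R)$ at distance at least $cb_n^2/q_1$ from the left end.
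- If $\kappa<1$, then $P$ rises by at least $cb_n^2$ across $I_n(R)$ and decreases to its left. Its minimum over $(0,Rb_n^2]$ is attained at some $w_n\in I_n(R)$ at distance at least $cb_n^2/q_1$ from the right end.

In both cases, $\chi\ge0$ on $\{|w-w_n|\le\eta_0w_n\}$ for a fixed $\eta_0>0$. Proposition 2.2(a) again contradicts (2.11).

**Step 4: sufficiency.** Assume (A) and (B). By Step 1, it is enough to exclude $k:=\underline\kappa<\kappa$. Fix $k'$ with $\max\{k,\kappa/2\}<k'<\kappa$. Take any $R$ and any sequence $(m,v)\in D_n(R)$, and put $t=m/n\in[1/R,1]$ and $w_n=mv$.

Lemma 2.2(iii) provides a function $\tilde q$ on $I_n(2R)$ with $\mathcal R_{k',n}[\tilde q]=0$. It lies between two positive constants that depend only on $\kappa$ and $aK_2$. For $w\in[w_n/2,2w_n]$, set
$$p(w)=\sqrt{k'}\,\Big(\frac{\tilde q(w/t)}{\sqrt{k'}}\Big)^t.$$
The value $p(w)$ lies between $\tilde q(w/t)$ and $\sqrt{k'}$, and the latter minimizes the convex function $z+k'/z$. Therefore
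$$(\log p)'(w)=\tilde q(w/t)+\frac{k'}{\tilde q(w/t)}-2\mu_m(w)\ge p(w)+\frac{k'}{p(w)}-2\mu_m(w).$$
It follows that $\mathcal R_{k,m}[p]\le-(k'-k)$. Both $p$ and $p'$ are bounded independently of $R$.

Next, let $Y(w)=y_n(w/t)$ and $g=k(1+2tY)$. By (2.2),
$$\mathcal R_{k,m}[g]=-k(\kappa-k)+O(|Y|).$$
We use $g$ where $Y$ is small and $p$ elsewhere. For $\epsilon>0$, define
$$\psi(w)=\min\big\{1,\ \epsilon\operatorname{dist}(w,\{|Y|\ge\epsilon\})\big\},\qquad q=\psi g+(1-\psi)p.$$
Convexity of the square and $|\psi'|\le\epsilon$ give
$$\mathcal R_{k,m}[q]\le\psi\,\mathcal R_{k,m}[g]+(1-\psi)\mathcal R_{k,m}[p]+\epsilon|g-p|\le-\gamma,$$
where $\gamma=\frac12\min\{k(\kappa-k),k'-k\}$ and $\epsilon$ is small, independently of $R$.

It remains to estimate $\chi$. By (A), $\int_{w_n/3}^{3w_n}|Y|=o(w_n)$. Since $|Y'|\le CR$, every $w\in[w_n/2,2w_n]$ with $\psi(w)<1$ satisfies
$$\int_{|h|\le1+1/\epsilon}|Y(w+h)|\,dh\ge c(\epsilon,R)>0.$$
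By Fubini's theorem, these points form a set of measure $o(w_n)$. Hence $\int_{w_n/2}^{2w_n}|q-k|=o(w_n)$. Proposition 2.2(b) applies, contrary to Remark 2.2.

Thus $\underline\kappa=\overline\kappa=\kappa$ for both signs, which proves (1.2). $\square$

### 2.4. Oscillating regression functions

Write $\langle Q\rangle$ for the mean of a periodic function $Q$.

**Theorem 2.2.** *Let Assumption 2.1 hold. Let $\phi$ be a nonconstant periodic $C^1$ function with $a\min\phi>\frac12$, let $\nu>0$, and put*
$$M(x)=x\phi(|x|^{-\nu}),\qquad M(0)=0,\qquad\alpha_1=\langle\phi\rangle,\qquad\tau=\frac\nu{2\nu+4}.$$
*Let $b_n$ be moderate. If $\nu>1$, assume also that $b_n/n^{(\nu-1)/(2\nu+2)}\to\infty$.*

(a) *The principle (1.2) holds if and only if $b_n=o(n^\tau)$.*

(b) *If $b_n/n^\tau\to\infty$, then, for every $r>0$,*
$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P(\sqrt n|X_n|>rb_n)=-\frac{\kappa_*r^2}{2a^2\sigma^2},$$
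*where*
$$\kappa_*=\max\Big\{k\in[0,(a\min\phi)^2]:\ |k-a\alpha_1|\le\Big\langle\sqrt{a^2\phi^2-k}\Big\rangle\Big\}.$$
*Moreover, $0<\kappa_*<2a\alpha_1-1$.*

**Remark 2.4.** Since $(\nu-1)/(2\nu+2)<\tau$, the theorem covers scales on both sides of the transition for every $\nu$. The exponent $\tau$ can be any number in $(0,\frac12)$.

For the example in the abstract, take $a=\nu=1$ and $\phi=1+\frac13\sin$. Then $\tau=\frac16$ and $\phi^2-\frac49\ge\frac49(1+\sin)$, so that
$$\Big\langle\sqrt{\phi^2-\tfrac49}\Big\rangle\ge\frac{4\sqrt2}{3\pi}>\frac59.$$
Thus $\kappa_*=\frac49$, whereas $\kappa=1$.

*Proof.* Let $\vartheta(u)=x(u)^{-\nu}$ and $\varphi=a\phi$, so that $\mu^\pm=\varphi\circ\vartheta$. For every continuous periodic $Q$, integration by parts gives
$$\int_0^u\big(Q(\vartheta(v))-\langle Q\rangle\big)\,dv=O(u^{1+\nu/2})\qquad(u>0).\tag{2.12}$$
In particular, Assumption 2.3 holds, and Assumption 2.2 is clear. Assumption 2.4 holds because $|M'(x)|\le C|x|^{-\nu}$ near $0$ and $nx_n^{1+\nu}\to\infty$. Put
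$$\lambda_n=n^{-1}u_n^{-1-\nu/2}=(n^\tau/b_n)^{2+\nu}.$$

(a) Integration by parts also gives
$$y_n(w)=n\int_0^\infty e^{-h}\Big(G\Big(\frac{w+h}n\Big)-G\Big(\frac wn\Big)\Big)dh.\tag{2.13}$$
By (2.12), $\sup_{I_n(R)}|y_n|=O(1/\lambda_n)$. If $b_n=o(n^\tau)$, then (A) and (B) follow from Lemma 2.1(ii).

Otherwise, $\lambda_n$ is bounded along a subsequence. On $I_n(2)$ we have $|\mu_n'|\le C\lambda_n$, while (2.12) gives
$$\int_{I_n(2)}(\mu_n-\rho)^2\sim\tfrac32b_n^2\langle(\varphi-\rho)^2\rangle .$$
So (A) fails by Lemma 2.1(iii). Theorem 2.1 now proves (a).

(b) The set defining $\kappa_*$ is compact. It contains $k=2\min\varphi-1>0$, because $|k-\varphi|\le\sqrt{\varphi^2-k}$ pointwise for this $k$. Thus $\kappa_*>0$. Strict concavity of $z\mapsto\sqrt{z^2-\kappa_*}$ gives $|\kappa_*-\rho|<\sqrt{\rho^2-\kappa_*}$, that is, $\kappa_*<2\rho-1$.

We claim that, for every positive $k\ne\kappa_*$, there is a continuous periodic $Q$ with $\langle Q\rangle=k$ such that $k+Q^2-2\varphi Q$ has everywhere the strict sign of $k-\kappa_*$.

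- Suppose that $k<\kappa_*$. Choose $s\in[-1,1]$ so that $Q_*=\varphi+s\sqrt{\varphi^2-\kappa_*}$ has mean $\kappa_*$. Then $Q_*>0$ and $\kappa_*+Q_*^2-2\varphi Q_*\le0$. With $t=k/\kappa_*$, the function $Q=tQ_*$ satisfies $k+Q^2-2\varphi Q\le-t(1-t)Q_*^2<0$.
- Suppose that $\kappa_*<k\le\min\varphi^2$. Then $|k-\rho|>\langle\sqrt{\varphi^2-k}\rangle$. Take $Q=\varphi\pm(\sqrt{\varphi^2-k}+c)$, with the sign and $c>0$ chosen to give mean $k$.
- Suppose that $k>\min\varphi^2$. Take a continuous periodic $\psi$ of mean $1$ supported in $\{\varphi^2<k\}$. Put $Q=\varphi+\sqrt{(\varphi^2-k)_+}+1+s\psi$, with $s\in\mathbb R$ chosen to give mean $k$.

In the last two cases, positivity follows from $k+Q^2-2\varphi Q=(Q-\varphi)^2-(\varphi^2-k)$. By mollification, we may take $Q$ smooth.

For any sequence $(m,v)\in D_n(R)$, let $q(w)=Q(\vartheta(w/m))$. On $[w_n/2,2w_n]$ we have $q'=O(\lambda_n)=o(1)$, and $\chi=o(w_n)$ by (2.12). Remark 2.2 therefore excludes both $\overline\kappa>\kappa_*$ and $\underline\kappa<\kappa_*$. This proves (b). $\square$

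**Corollary 2.1.** *Let Assumption 2.1 hold and fix $a,\alpha_1>0$ with $a\alpha_1>\frac12$. Let $\mathcal M$ be the class of functions that satisfy Assumptions 2.2 and 2.3 with these values and are Hölder continuous of order $\frac12$ near $0$.*

(a) *Each $M\in\mathcal M$ satisfies (1.2) for all moderate sequences that grow sufficiently slowly.*

(b) *For each moderate sequence, there is $M\in\mathcal M$ for which (1.2) fails.*

(c) *A function $M\in\mathcal M$ satisfies (1.2) for every moderate sequence if and only if*
$$\int_{-x}^x|M(y)-\alpha_1y|\,dy=o(x^2)\ \text{ as }x\downarrow0\qquad\text{and}\qquad a\alpha_0\ge\sqrt{2a\alpha_1-1}.\tag{2.14}$$

*Proof.* By Remark 2.1, Theorem 2.1 applies to every $M\in\mathcal M$ and every moderate sequence.

(a) By (2.1), (2.13) and dominated convergence, $\sup_{w\le N}|y_n^\pm(w)|\to0$ for each fixed $N$. The same then holds for some sequence $N_n\to\infty$. Lemma 2.1(ii) applies whenever $b_n^2=o(N_n)$.

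(b) Fix $0<c<\rho-\frac12$. If $b_n$ is not $o(n^{1/6})$, use Theorem 2.2 with $\nu=1$ and $a\phi=\rho+c\sin$. This $M$ is Hölder of order $\frac12$ near $0$, because $|M(x)|\le C|x|$ and $|M'(x)|\le C/|x|$ there.

Suppose instead that $b_n=o(n^{1/6})$. Choose $n_i$ with $b_{n_i}\ge1$ and $u_{n_{i+1}}<u_{n_i}/2$. Define an odd function $M$ by
$$\mu(u)=\rho+c\sin\big(2\pi n_i(u-u_{n_i})\big)\quad\text{for }0\le n_i(u-u_{n_i})\le\lfloor b_{n_i}^2\rfloor,$$
and $\mu=\rho$ elsewhere. On the $i$th block, $|G|\le c/n_i=o(u_{n_i})$, and $G=0$ off the blocks. Hence Assumption 2.3 holds.

On that block, $M(x)-\alpha_1x$ is $O(x_{n_i})$, has derivative $O(n_ix_{n_i}^2)$, and vanishes at the ends. Its Hölder constant of order $\frac12$ is thus $O((n_ix_{n_i}^3)^{1/2})=O(1)$. Therefore $M\in\mathcal M$, and (A) fails by Lemma 2.1(iii).

(c) The first condition in (2.14) says that $\int_0^u|\mu^\pm-\rho|=o(u)$. By Fubini's theorem, it implies (A) for every moderate sequence. The second implies (B), by Lemma 2.1(ii).

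Conversely, take any sequence $v_i\to0$. For fixed large $i$, as $n\to\infty$, we have $y_n(nu)\to\mu(u)-\rho$ in $L^1([v_i/2,2v_i])$. Also, choose a Lipschitz function $f_i$ supported so close to $v_i$ that $\int\mu^2f_i^2/\int f_i^2\le\mu(v_i)^2+1/i$. The quotient defining $\Lambda_n$, evaluated at $f_i(w/n)$, converges to this ratio.

Now let $n_i$ increase sufficiently fast, and put $b_n^2=nv_i$ for $n_i\le n<n_{i+1}$. This sequence is moderate. Conditions (A) and (B), taken along $n_i$ with $R=2$, give
$$\int_{v_i/2}^{2v_i}|\mu-\rho|=o(v_i),\qquad\liminf_{i\to\infty}\mu(v_i)^2\ge\kappa .$$
Since $v_i$ was arbitrary, the second relation gives $a\alpha_0\ge\sqrt\kappa$. Summing the first over dyadic intervals gives the remaining part of (2.14). $\square$

**Remark 2.5.** Neither condition can be omitted from Theorem 2.1. In Theorem 2.2 with $a$ large, (B) holds at every scale, while (A) fails unless $b_n=o(n^\tau)$.

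In the other direction, suppose that $\frac12<a\alpha_0<\sqrt{2a\alpha_1-1}$. Let $M(x)/x$ equal $\alpha_1$, except for triangular dips to the level $\alpha_0$, centred at $2^{-i}$ and of width $2^{-i}/i$, for $i\ge4$. Then $M\in\mathcal M$ satisfies the first condition in (2.14), so (A) holds at every scale. By Corollary 2.1(c), the principle (1.2) nevertheless fails at some scale, although $M$ is linear outside a set of density zero at the root.
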